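\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\UB}{\mathbb B}
\newcommand{\US}{\mathbb S}
\newcommand{\V}{\mathcal V}
\newcommand{\ball}[2]{{\rm B}[#1;#2]}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{On covering mappings beyond Lipschitz continuity:\\ dimension raising and its critical H\"older exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
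\maketitle

\begin{abstract}
Nonsmooth versions of Hadamard's inversion theorem rest on two properties of a continuous mapping: covering at a linear rate (metric regularity) and local injectivity. This paper shows that, from dimension three on, the first property does not even control the dimension. If $m>n\ge3$ and $\beta<(n-1)/(m-1)$, there is a locally $\beta$-H\"older mapping of $\R^n$ onto $\R^m$ under which the image of every ball contains the ball of the same radius about the image of its center. Exponents above $(n-1)/(m-1)$ are impossible even for merely open mappings, and no continuous example exists for $n\le2$. For $m=n\ge3$, the construction gives covering mappings, H\"older with any prescribed exponent below $1$ and uniformly close to the identity, that are nowhere locally injective and have only uncountable fibres.
\end{abstract}

\noindent{\bf Keywords:} Global inversion; linear openness; metric regularity; co-Lipschitz mapping; dimension-raising open mapping; H\"older exponent.

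\section{Introduction}

Hadamard's inversion theorem \cite{Hada06} states that a ${\rm C}^1$ mapping $f:\R^n\to\R^n$ with $\sup_x\|{\rm D}f(x)^{-1}\|<\infty$ is a diffeomorphism. Its hypothesis does two jobs. It makes $f$ locally injective, and it makes the equation $f(x)=y$ solvable with a linear error bound. Once derivatives are given up, these become separate assumptions. The second one is expressed by saying that $f:\R^n\to\R^m$ is \emph{$\alpha$-covering}, for some $\alpha>0$:
\[
 \ball{f(x)}{\alpha r}\subseteq f(\ball{x}{r}),\qquad\forall x\in\R^n,\ \forall r\ge0 .
\]
Such mappings are also called co-Lipschitz. A continuous mapping is \emph{linearly open} around $\bar x$ if this inclusion holds, with some $\alpha>0$, for all $x$ near $\bar x$ and all small $r$. This is equivalent to metric regularity around $\bar x$ (see \cite{DonRoc14}).

\begin{theorem}[Arutyunov and Zhukovskiy \cite{AruZhu19}]\label{thm:AZ}
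Let $f:\R^n\to\R^n$ be
\begin{itemize}
\item[(i)] continuous;
\item[(ii)] locally injective;
\item[(iii)] $\alpha$-covering.
\end{itemize}
Then $f$ is bijective, and $f^{-1}$ is Lipschitz with constant $\alpha^{-1}$.
\end{theorem}

Uderzo \cite{Uder23} derived from this result several Hadamard-type theorems for continuous mappings that need not be locally Lipschitz. In each of them, (ii) is secured by an extra assumption, such as metric injectivity of an estimator or a monotonicity condition. Some such assumption is needed.

\begin{example}
The winding map of the plane, given in polar coordinates by $(r,\varphi)\mapsto(r,2\varphi)$, is Lipschitz and $1$-covering. It is not injective near the origin.
\end{example}

This failure is mild, and one may ask how much of invertibility follows from (i) and (iii) alone. A covering mapping $\R^n\to\R^m$ that is Fr\'echet differentiable at a single point has a surjective derivative there, so $m\le n$. If $m=n$ and the mapping is locally Lipschitz, almost all its fibres are discrete by the area formula. If $m=n=2$, continuity suffices to make all fibres discrete (see \cite{BJLPS99} and also \cite{JLPS00}).

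The present paper shows that, for continuous mappings and $n\ge3$, none of this survives. Continuous covering mappings $\R^n\to\R^m$ with $m>n$ exist exactly when $n\ge3$, and the supremum of their local H\"older exponents is
\[
 \frac{n-1}{m-1}
\]
(Theorem \ref{thm:main}). Moreover, for $n\ge 3$, hypothesis (ii) in Theorem \ref{thm:AZ} cannot be replaced by uniform closeness to the identity, even together with H\"older continuity of order close to $1$ (Theorem \ref{thm:square}).

Two earlier lines of work come closest. Open mappings that raise the dimension of a cube or a manifold were found by Anderson \cite{Ande56}, Keldysh \cite{Keld57}, Wilson \cite{Wils73} and Walsh \cite{Wals75}. These results are topological, and give neither a rate of openness nor a modulus of continuity. H\"older \emph{surjections} $\R^n\to\R^m$ exist up to the exponent $n/m$. Shchepin \cite{Shch10} reached all smaller exponents, and the endpoint (Arnold's problem) was recently attained by Badger and Palmer \cite{BadPal26} and by Shchepin \cite{Shch26}. Theorem \ref{thm:main} shows that requiring openness lowers the critical exponent from $n/m$ to $(n-1)/(m-1)$, and that requiring a linear rate lowers it no further. To my knowledge, no continuous, linearly open mapping between Euclidean spaces that raises dimension was known before.

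Several tools are borrowed. Reconnecting fibres through tunnels in dimension at least three goes back to \cite{Wils73,Wals75}. Thick embeddings of graphs are due to Kolmogorov and Barzdin (see \cite{GroGut12}). Lemma \ref{lem:route} is a variant of the separator layouts of Leiserson \cite{Leis80} and Valiant \cite{Vali81}, proved with Valiant's device of random intermediate points. The space-filling data in Step 2 of Proposition \ref{pro:step} follow Kaufman \cite{Kauf79}.

Section \ref{sec:2} contains the obstructions. Section \ref{sec:3} solves an extension problem on a cube. Section \ref{sec:4} uses it to pass a discrete covering property from one scale to the next. The main theorems are proved in Section \ref{sec:5}, and Section \ref{sec:6} records what remains open.

The following notation is used. The Euclidean norm is $|\cdot|$, and $\ball{x}{r}$ is a closed ball. The closed unit ball and the unit sphere of $\R^m$ are $\UB$ and $\US$. The Lipschitz constant of $g$ on $P$ is $\Lip(g;P)$. A \emph{$\delta$-cell} is a closed cube of the grid $\delta\Z^n$, and $x_Q$ is the center of a cell $Q$. Two cells are \emph{adjacent} if they share a facet. A \emph{chain} is a sequence $Q_0,\dots,Q_p$ of successively adjacent $\delta$-cells, and its \emph{length} is $p\delta$. The letter $C$ denotes constants that may change from line to line. They depend only on $n$, $m$ and, from Section \ref{sec:4} on, an exponent $\gamma$.

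\section{Necessary conditions for raising dimension}\label{sec:2}

\begin{proposition}[H\"older bound for open mappings]\label{pro:upper}
Let $O\subseteq\R^n$ be nonempty and open, let $m\ge2$, and let $f:O\to\R^m$ be continuous and open. Then $n\ge2$. If $f$ is locally $\beta$-H\"older, then $\beta\le(n-1)/(m-1)$.
\end{proposition}

\begin{proof}
Let $\pi:\R^m\to\R^{m-1}$ drop the last coordinate. Let $Z$ be the union of the hyperplanes $\{x_i=t\}$ with $t$ rational. Fix $x\in O$, and let $\ell$ be the line $\pi^{-1}(\pi f(x))$. Take a closed box $P\subset O$ with $x\in\inte P$ and $\partial P\subset Z$. If $f(\partial P)$ missed $\ell$, then $f(P)\cap\ell=f(\inte P)\cap\ell$ would be nonempty, compact and open in $\ell$, which is absurd.

Hence $\pi f(O\cap Z)$ is the open set $\pi f(O)$. So $Z$ is uncountable, and $n\ge2$. In the H\"older case, comparing Hausdorff dimensions gives $m-1\le(n-1)/\beta$.
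\end{proof}

\begin{proposition}[Low dimensions]\label{pro:low}
If $n\le2$ and $m>n$, no continuous mapping $f:\R^n\to\R^m$ is linearly open around a point.
\end{proposition}

\begin{proof}
Such a mapping is open near the point $\bar x$ in question, so $n=2$ by Proposition \ref{pro:upper}. There is $\delta>0$ such that, for $x$ near $\bar x$ and $v\in\US$, some Lipschitz curve $\xi$ satisfies
\begin{equation}\label{eq:lift}
 \xi(0)=x,\qquad f(\xi(t))=f(x)+tv\quad(0\le t\le\delta).
\end{equation}
Indeed, choose successively $x_0=x,x_1,\dots,x_p$ with $f(x_i)=f(x)+(i\delta/p)v$ and $|x_{i+1}-x_i|\le\delta/(\alpha p)$. Then interpolate linearly and apply the Arzel\`a--Ascoli theorem as $p\to\infty$.

For every small $s$, choose $x$ near $\bar x$ with $f_3(x)=f_3(\bar x)+s$, and apply \eqref{eq:lift} with $v=e_1,-e_1,e_2$. This gives a triod, that is, three arcs meeting only at a common endpoint. On it, $f_3=f_3(\bar x)+s$. But the plane contains no uncountable family of pairwise disjoint triods, by Moore's theorem \cite{Moor28}.
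\end{proof}

\section{Extension of boundary data via thick graphs}\label{sec:3}

From now on $m\ge n\ge3$, unless otherwise stated. In this section $M$ is a large power of two and $R=[0,M]^n$. The $1$-cells of $R$ are called \emph{blocks}, and their facets in $\partial R$ are called \emph{tiles}. Let $q$ be the least power of two with $q\ge(\log M)^{28}$, and put $\theta=1/(4q)$. The \emph{fine grid} is the nearest-neighbour graph on $q^{-1}\Z^n$. The \emph{tube} of a subgraph is its closed $\theta$-neighbourhood in the maximum norm. Disjoint subgraphs have disjoint tubes.

\begin{lemma}[Routing]\label{lem:route}
Let $\Gamma$ be a finite graph of degree at most $3$ whose vertices are assigned to blocks. Let some leaves be marked, and let them be given distinct tiles belonging to their blocks. Suppose that:
\begin{itemize}
\item[(i)] each block receives at most $K$ vertices;
\item[(ii)] for each dyadic cube of side $s\ge1$ in $R$, at most $Ks^{n-1}$ edges have exactly one end assigned to it.
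\end{itemize}
If $M$ is large in terms of $K$ and $n$, then a subdivision of $\Gamma$ embeds in the fine grid inside $R$. The marked leaves go to the centers of their tiles, and no other point goes to $\partial R$.
\end{lemma}

\begin{proof}
Consider an edge whose ends lie in different blocks. List the dyadic cubes containing only the first end in increasing order, and then those containing only the second end in decreasing order. Choose a block uniformly at random in each listed cube. Join consecutive choices by a chain of blocks that changes the coordinates one after another. All choices, for all edges, are independent.

A leg between two cubes, the smaller of side $s$, stays in a dyadic cube of side $2s$. It visits a given block with probability at most $ns^{1-n}$. By (ii), each dyadic cube of side $2s$ contains at most $CKs^{n-1}$ legs of this size. So the expected number of routes through a block is at most $CK\log M$. By Chernoff's inequality and a union bound, for some choice every block meets at most $CK\log M$ routes.

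Erase loops and subdivide the edges along their routes. Each block now has at most $CK\log M$ vertices, and edges join equal or adjacent blocks. One may also assume that the neighbour of each marked leaf is unmarked and lies in the same block.

Put $\delta=(\log M)^{-4}$ and place the vertices in $R$ one at a time. An unmarked vertex is placed within $1/8$ of the center of its block. A marked leaf is placed within $1/8$ of the center of its tile, at distance at least $1/16$ from $\partial R$. Each vertex is also kept at distance at least $\delta$ from the affine hull of any three or fewer earlier vertices within distance $10n$ of its block. Since $n\ge3$, this excludes a set of volume at most $C(K\log M)^3\delta$, so it is possible.

Draw the edges as segments. Edges without a common end are then at least $\delta^3/C$ apart, and edges with a common end make an angle of at least $\delta^2/C$. Replace each unmarked vertex by the grid points within $\delta^4$ of it. Replace each marked leaf by the center of its tile together with the grid points of $\inte R$ within $1/6$ of that center. Since $1/q\le\delta^7$, these disjoint connected sets can be joined by disjoint grid paths following the segments. At most three paths arrive at each set, so they can be connected inside it by a path or a triod. For a marked leaf, prolong the one path to the center of the tile.
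\end{proof}

The next proposition extends boundary data to part of the cube, so that points with nearly equal values are connected through nearly equal values. Its hypothesis (i) is where the exponent $(n-1)/(m-1)$ enters.

\begin{proposition}[Connecting approximate fibres]\label{pro:room}
Suppose that:
\begin{itemize}
\item[(i)] $\nu$ is a large power of two with $\nu^{m-1}\le M^{n-1}$;
\item[(ii)] $h:\partial R\to\UB$ is $(1/\nu)$-Lipschitz, and $\dist(u,h(\partial R))\le1/\nu$ for all $u\in\US$;
\item[(iii)] one of the following holds. Either $S$ is the closed $\theta$-neighbourhood of $\partial R$ in $R$. Or $S$ is the closed $\theta$-neighbourhood in $R$ of the faces other than $\{x_1=0\}$, the mapping $h$ vanishes for $x_1\le M/4$, and some tiles $A\subset\{x_1=0\}$, called terminals, are given values $y_A\in\UB$.
\end{itemize}
Call a tile active if it lies in $S$ or is a terminal. Then there is a subgraph of the fine grid in $R$, meeting $\partial R$ exactly at the centers of the active tiles, with the following property. If $X$ is the union of $S$ and the part of its tube in $R$, there is a continuous $H:X\to\UB$ such that:
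\begin{itemize}
\item[(t)] $H=h$ on $S\cap\partial R$, $H=y_A$ where the tube meets a terminal $A$, and $\theta\Lip(H;P)\le C/\nu$ for each $\theta$-cell $P\subseteq X$;
\item[(tt)] every point of $\UB$ is within $C/\nu$ of $H(X)$; moreover, if $x,x'$ lie in two given $\theta$-cells of $X$, these cells are joined by a chain in $X$ on which
\[
 |H-H(x)|\le|H(x')-H(x)|+C/\nu ;
\]
\item[(ttt)] every point of $\Sigma=X\cap\overline{R\setminus X}$ is joined to a zero of $H$ by a path in $\Sigma$ along which $H$ stays on one closed ray from the origin.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the shell $S$.} Extend $h$ to a $(C/\nu)$-Lipschitz mapping $R\to\UB$. In the second case of (iii), make it vanish for $x_1\le M/8$. Consider the nondecreasing function that maps each interval $[i+\frac{1-\theta}2,i+\frac{1+\theta}2]$, $i\in\Z$, affinely onto $[i,i+1]$. Let $\varsigma$ apply it to every coordinate. On $S$ put
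\[
 H(x)=h\big((1-t)x+t\varsigma(x)\big),\qquad t=\dist(x,\partial R)/\theta .
\]

The \emph{base} of an active tile $A$ is the $(n-1)$-cube of side $2\theta$ parallel to $A$ and centered over it, at depth $\theta$ (at depth $0$ for a terminal). Identify the base with $D=[-1,1]^{n-1}$. Let $h_A:D\to\UB$ be the restriction of $H$ to the base, or the constant $y_A$ for a terminal. Then $h_A$ is $(C/\nu)$-Lipschitz and constant on $[1/2,1]^{n-1}$. In all cases, call this constant $y_A$.

\smallskip
\emph{Step 2: the graph.} Divide each face of $[-1,1]^m$ into $\nu^{m-1}$ equal cubes. Let $\Omega\subset\US$ consist of the radial projections of their centers. Two elements are \emph{neighbours} if their cubes meet. Order $\Omega$ so that every face, and every dyadic subcube of a face, is an interval.

For each active tile choose $\omega_A\in\Omega$ with $\big|y_A-|y_A|\omega_A\big|\le C/\nu$. With a large integer constant $C_1$, put
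\[
 \Omega_A=\{\omega\in\Omega:|\omega-\omega_A|\le C_1/\nu\},\qquad
 j_A=\min\{\nu,\lceil\nu|y_A|\rceil+C_1\}.
\]
The sets $\Omega_A$ have bounded size. By (ii), $C_1$ can be chosen so that
\begin{equation}\label{eq:full}
 \text{any two neighbours lie in a common $\Omega_A$ with $j_A=\nu$.}
\end{equation}
Order the active tiles according to $\omega_A$, breaking ties arbitrarily. The graph $\Gamma$ has the following parts.
\begin{itemize}
\item For each active $A$ there is a path, its \emph{bar}. It starts at a marked leaf with tile $A$. It runs through vertices $(A,j,\omega)$, where $1\le j\le\nu$ and $\omega\in\Omega_A$, in order of decreasing $j$. It ends at an unmarked leaf.
\item For each $j\in\{1,\dots,\nu\}$ and $\omega\in\Omega$ there is a path, the \emph{rail} $(j,\omega)$. It has one vertex for each $A$ with $\omega\in\Omega_A$ and $j\le j_A$, taken in the order of the tiles. That vertex is joined to $(A,j,\omega)$ by an edge, called a \emph{link}.
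\end{itemize}
The degree is at most $3$, and every rail is nonempty by \eqref{eq:full}.

\smallskip
\emph{Step 3: the embedding.} List, for each $\omega\in\Omega$ in turn, one empty slot followed by the tiles with $\omega_A=\omega$. By (i) the list has at most $CM^{n-1}$ entries. Order the unit cubes of $[0,M]^{n-1}$ so that dyadic cubes are intervals. Distribute the entries among them in order, $C$ at a time.

Assign the bar and rail vertices belonging to $A$ and $j$ to the block over the position of $A$, at height $(j-1)M/\nu$. Put the last leaf of each bar with $j=1$, and the marked leaf in the block of its tile. Each block receives at most $C$ vertices.

Consider a dyadic cube of side $s$. No link leaves it, and at most $Cs^{n-1}$ edges of bars do. The cube lies over an interval of at most $Cs^{n-1}$ entries. Because of the empty slots, these belong to an interval $I\subseteq\Omega$ with $\#I\le Cs^{n-1}$.

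A rail $(j,\omega)$ leaves the cube at most twice. It can do so only if $\omega$ is within $C/\nu$ of an end of $I$, or of both $I$ and $\Omega\setminus I$. The interval $I$ is a union of dyadic cubes, at most $C$ of each size. So there are at most $C(\#I)^{(m-2)/(m-1)}$ such $\omega$. By (i) and $s\le M$, the number of levels $j$ in the cube is at most $1+s\nu/M\le2s^{(n-1)/(m-1)}$. The number of rail edges leaving the cube is therefore at most
\[
 C\,s^{(n-1)(m-2)/(m-1)}\,s^{(n-1)/(m-1)}=Cs^{n-1}.
\]
Lemma \ref{lem:route} now embeds a subdivision of $\Gamma$. This defines $X$.

\smallskip
\emph{Step 4: the mapping on the tubes.} Let $T_A$ be the tube of the bar of $A$, from its base onwards. The tube of a link leaves $T_A$ through a facet of the cube of side $2\theta$ around the branch vertex. Call this facet a \emph{contact}.

From a fixed finite list, choose Lipschitz functions $\psi_\omega:D\to[0,1]$, for $\omega\in\Omega_A$, with disjoint supports in $(1/2,1]^{n-1}$. Each is to equal $1$ on a nonempty open subset of $\partial D$.

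Sliding the base along the bar, with mitre joints at the bends, gives coordinates $(t,u):T_A\to[0,t_A]\times D$. They are bi-Lipschitz on each $\theta$-cell, with bounded constants after rescaling by $1/\theta$. Each contact lies over one facet of $D$. Since $n\ge3$, a bi-Lipschitz isotopy of $D$ can carry any facet into any given nonempty open subset of $\partial D$. Insert such an isotopy just before each branch vertex, and undo it just after. Finitely many isotopies suffice, so the constants stay bounded. In this way, $\psi_\omega(u)=1$ on the contact at $(A,j,\omega)$.

Let $\chi(t)$ increase from $0$ to $1$ just after the base, with $\Lip\chi\le C$. Let $r(t)$ be nonincreasing, with $\Lip r\le C/\nu$. It is to equal $1$ until $\chi$ reaches $1$, to equal $j/\nu$ around the vertices $(A,j,\omega)$, and to vanish at $t_A$. Write $\Pi_r$ for the metric projection onto $r\UB$. On $T_A$ put
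\begin{equation}\label{eq:bar}
 H(t,u)=\Pi_{r(t)}\Big(h_A(u)+\sum_{\omega\in\Omega_A}\min\{\psi_\omega(u),\chi(t)\}\Big(\frac{j_A}{\nu}\omega-y_A\Big)\Big).
\end{equation}
This equals $h_A$ on the base and $(j/\nu)\omega$ on the contact at $(A,j,\omega)$. Put $H=(j/\nu)\omega$ on the tube of the rail $(j,\omega)$ and its links, outside the bars. Since $|(j_A/\nu)\omega-y_A|\le C/\nu$ for $\omega\in\Omega_A$, assertion (t) follows.

\smallskip
\emph{Step 5: proof of} (tt). The values of the rails are $(C/\nu)$-dense in $\UB$. On $T_A$ one has $|H-\Pi_{r(t)}y_A|\le C/\nu$. So every cell of $X$ is joined to a rail by a chain on which $H$ varies by at most $C/\nu$. From $S$, go to a nearby base. In a bar, go to a nearest contact.

If $\omega,\omega'$ are neighbours and $|j-j'|\le1$, the rails $(j,\omega)$ and $(j',\omega')$ are joined by such a chain through the bar given by \eqref{eq:full}. Finally, the segment between the values of any two rails can be followed, up to $C/\nu$, by such moves. If it passes through the origin, change direction at level $j=1$. This proves (tt).

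\smallskip
\emph{Step 6: proof of} (ttt). Let $x\in\Sigma$ with $H(x)\ne0$. First move to the lateral surface of a bar, keeping $H$ constant. If $x\in S$, it lies at depth $\theta$ over an active tile, and one can move to the boundary of its base without changing $\varsigma(x)$. Now suppose $x$ lies on the tube of a rail with its links. The surface of this tube is a sphere of dimension $n-1\ge2$. It stays connected when the open contacts are removed, so one can move to the boundary of a contact.

So let $x=(t,u)$ with $u\in\partial D$. If $\psi_\omega(u)>\chi(t)$ for some $\omega$, move $u$ in the connected set $\partial D$ until equality first holds. This does not change $H$. Then increase $t$, keeping $u$ fixed. The argument of $\Pi_{r(t)}$ in \eqref{eq:bar} stays constant, so $H$ moves along its ray to $0$. If a contact is met, go around it along its boundary, which is connected and on which $H$ is constant.
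\end{proof}

Property (ttt) allows one to fill in the rest of the space so that every \emph{exact} fibre leads back to $X$.

\begin{lemma}[Filling the gaps]\label{lem:gap}
Let $X$ be a union of $\delta$-cells, let $U=\R^n\setminus X$, and let $\Delta\ge\delta$. Let $h:X\to\R^m$ be continuous and Lipschitz on each cell, and let $c:\overline U\to\R^m$ be locally constant. Suppose that:
\begin{itemize}
\item[(i)] for each $p\in\partial U$, the cells that contain $p$ and do not lie in $X$ are connected under adjacency;
\item[(ii)] each point of $U$ is within $\Delta$ of $X$;
\item[(iii)] each point of $\partial U$ is joined to a zero of $h-c$ by a path in $\partial U$, of diameter at most $\Delta$, along which $h-c$ stays on one closed ray from the origin.
\end{itemize}
Then there is a continuous $\hat h:\R^n\to\R^m$ such that:
\begin{itemize}
\item[(t)] $\hat h=h$ at points whose maximum-norm distance from $U$ is at least $\delta$; on each cell $P\subseteq X$, $\hat h(P)\subseteq\operatorname{conv}h(P)$ and $\Lip(\hat h;P)\le C\Lip(h;P)$;
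\item[(tt)] on any other cell $P$, one has $|\hat h-c|\le E$ and $\delta\Lip(\hat h;P)\le CE$, whenever $E\ge0$ bounds $|h-c|$ on $P\cap X$ and bounds $\delta\Lip(h;P')$ for the cells $P'\subseteq X$ meeting $P$;
\item[(ttt)] each point of $U$ lies in a connected subset of $U$, of diameter at most $C\Delta$, on which $\hat h$ is constant and whose closure meets $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\delta=1$, measure distances in the maximum norm, and put $d=\dist(\cdot,X)$. Consider the continuous function that equals $i$ on $[i-\frac14,i+\frac14]$, $i\in\Z$, and is affine in between. Let $\sigma$ apply it to every coordinate. Then $\sigma$ preserves each cell, and $\sigma(x)\in X$ exactly when $d(x)\le1/4$. With $\chi=(1-\dist(\cdot,U))_+$, define
\[
 \hat h=\begin{cases}
 (1-\chi)h+\chi\,h\circ\sigma&\text{on }X,\\
 c+(1-4d)(h\circ\sigma-c)&\text{where }0<d\le1/4,\\
 c&\text{where }d\ge1/4.
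 \end{cases}
\]
Continuity, (t) and (tt) follow from this formula.

For $p\in\partial U$ and $0<t\le1/4$, we claim that $Z(p,t)=\sigma^{-1}(p)\cap\{d=t\}$ is nonempty and connected. The fibre $\sigma^{-1}(p)$ is a cube $[-\frac14,\frac14]^i$ of some dimension $i$. It meets $X$ in a nonempty proper union of closed orthants, and $d$ is the distance to this union. So the part of the fibre where $d\le t$ is star-shaped.

The part where $d\ge t$ is connected too. Increasing the moduli of the coordinates does not decrease $d$, and leads to a vertex of an orthant not in $X$. By (i), such vertices are connected by edges on which $d=1/4$. Now use unicoherence: if two closed connected sets cover a cube, their intersection is nonempty and connected. This proves the claim.

Let $x\in U$. Moving towards $X$ inside $\{d\ge1/4\}$, one may assume $d(x)\le1/4$. If $h(\sigma(x))=c$, the half-open segment from $x$ to the center of its $\sigma$-fibre proves (ttt).

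Otherwise take the path $p(s)$ from $\sigma(x)$ given by (iii). Write $h(p(s))-c=a(s)v$ with $v\in\US$ and $a\ge0$. Then $\hat h(x)-c=a_0v$ with $0\le a_0<a(0)$. Let $s_0$ be the first time at which $a(s)=a_0$, and put $t(s)=\frac14(1-a_0/a(s))$. The set
\[
 \bigcup_{0\le s<s_0}Z(p(s),t(s))
\]
contains $x$, and $\hat h$ is constant on it. It is connected, because over each compact interval the pairs $(s,x')$ with $x'\in Z(p(s),t(s))$ form a compact set with nonempty connected slices.

If $a_0>0$, then $t(s)\to0$ as $s\to s_0$, so the closure of this set meets $X$. If $a_0=0$, then $t\equiv1/4$. In that case add $Z(p(s_0),1/4)$ and finish with a segment as above.
\end{proof}

\section{A refinement scheme for the covering property}\label{sec:4}

Put $\gamma_0=(m-1)/(n-1)\ge1$ and fix $\gamma>\gamma_0$. For $k\ge k_0$, where $k_0$ is large, let
\[
 \varepsilon_k=2^{-k^2},\qquad\tau_k=2^{-\lceil\gamma k^2\rceil},\qquad\eta_k=k^{-2},\qquad\rho_k(x)=\varepsilon_kw(x).
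\]
Here either $w\equiv1$ or $w(x)=1+\varepsilon_{k_0}^{-1}\sum_i|x_i|$. Thus $\tau_k$ is a scale in the domain and $\rho_k\ge\varepsilon_k$ is a scale in the range. With respect to the $\ell^1$ norm, $\rho_k$ is always $1$-Lipschitz, and
\begin{equation}\label{eq:slow}
 \rho_k\text{ is $2^{-k}$-Lipschitz if $k>k_0$ or $w\equiv1$.}
\end{equation}
For a cell $Q$, write $\rho_k(Q)=\rho_k(x_Q)$.

When $k$ is fixed it is omitted, and a prime refers to level $k+1$. Put $N=\rho/\rho'=2^{2k+1}$. Then $\tau/\tau'$ equals $N^\gamma$ up to a factor $2$.

The symbol $o$ denotes a \emph{negligible} quantity. This means one bounded in absolute value by $C2^{-k/C}\rho'$, with $\rho'$ taken at the place under consideration. For large $k_0$ it is much smaller than $\eta'\rho'$. Since $\gamma>1$,
\begin{equation}\label{eq:neg}
 N^{C}\tau=o\quad\text{for every constant }C.
\end{equation}
No constant depends on $k$ or $k_0$.

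One more constant is needed. Let $F$ be a finite union of closed balls, each containing $\ball{c}{6s}$ and contained in $\ball{c}{24s}$. The gauge $p$ of $F-c$ is the minimum of the gauges of the translated balls. So it is $1/(6s)$-Lipschitz, and $|y|/(24s)\le p(y)\le|y|/(6s)$. Hence
\begin{equation}\label{eq:gauge}
 \Psi(u)=c+\frac{|u|}{p(u)}u,\qquad\Psi(0)=c,
\end{equation}
is a homeomorphism of $\UB$ onto $F$ that is affine on each radius. It satisfies $\Lip\Psi\le C_0s$ and $\Lip\Psi^{-1}\le C_0/s$, with an absolute constant $C_0$. Set $b=12C_0^2+8$.

\begin{definition}[Discrete covering]\label{def:cost}
A \emph{pair} $(g,W)$ of level $k$ consists of a locally Lipschitz $g:\R^n\to\R^m$ and a union $W$ of $\tau$-cells, called \emph{good} cells, such that
\[
 n\tau\Lip(g;Q)\le\eta\rho(Q)\quad\text{for every good }Q.
\]
The pair \emph{covers at cost $\kappa$} if the following holds. For every good $Q$ and every $y\in\ball{g(x_Q)}{\rho(Q)}$, there is a chain of good cells starting at $Q$, of length at most $\kappa\rho(Q)$. On the whole chain $|g-y|\le b\rho(Q)$, and on its last cell $|g-y|\le\eta\rho(Q)$.
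\end{definition}

The next notion organizes these chains so that only values near a few spheres have to be carried from cell to cell. At the next scale there are about $N^{m-1}$ such values, rather than $N^m$.

\begin{definition}[Relay system]\label{def:relay}
A \emph{relay system of cost $\kappa$} for $(g,W)$ is a family of labels $\lambda$. Each label has a center $z_\lambda\in\R^m$, a set $\V_\lambda$ of good cells, and radii $r_\lambda(Q)$ for $Q\in\V_\lambda$. With
\[
 F(Q)=\bigcup_{\lambda:\,Q\in\V_\lambda}\ball{z_\lambda}{r_\lambda(Q)},
\]
the following conditions are required.
\begin{itemize}
\item[(i)] Every good cell lies in some $\V_\lambda$. The labels can be coloured with $k^{2m+1}$ colours so that labels sharing a cell have different colours.
\item[(ii)] If $Q\in\V_\lambda$, then $|g-z_\lambda|\le2b\rho(Q)$ on $Q$, and $10b\rho(Q)\le r_\lambda(Q)\le20b\rho(Q)$.
\item[(iii)] Let $Q$ be good and $0<e=\dist(y,F(Q))\le\rho(Q)/2$. Then there is a chain from $Q$, of length at most $\kappa e+\tau$, whose last cell $Q^*$ is its only cell with $y\in F(Q^*)$. It is the concatenation of at most two chains, called \emph{rides}. Each ride lies in one $\V_\lambda$, and its cells $P$ satisfy
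\[
 \big||y-z_\lambda|-r_\lambda(P)\big|\le e+20b\tau .
\]
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:relay}
Suppose that $k>k_0$ or $w\equiv1$. If $(g,W)$ covers at cost $\kappa\in[1,2n]$, then it has a relay system of cost $(1+7\eta)\kappa$.
\end{lemma}

\begin{proof}
The labels are the pairs $\lambda=(l,z_\lambda)$ with $l\in\Z$ and $z_\lambda\in2^l\eta m^{-1/2}\Z^m$. Call a good cell $Q$ \emph{allowed} for $\lambda$ if $2^l\le\rho(Q)\le2^{l+3}$ and $|g-z_\lambda|\le2b\rho(Q)$ on $Q$. Call it a \emph{goal} if moreover $|g-z_\lambda|\le3\eta\rho(Q)$ on $Q$. Let $d_\lambda(Q)$ be the least length of a chain of allowed cells from $Q$ to a goal, or $\infty$ if there is none. Put
\[
 \V_\lambda=\{Q:d_\lambda(Q)\le\kappa\rho(Q)\},\qquad
 r_\lambda(Q)=20b\rho(Q)-(1-5\eta)\,d_\lambda(Q)/\kappa .
\]
Then (ii) holds. Every good cell is a goal of some label. Each label shares cells with at most $C\eta^{-m}$ others, so greedy colouring gives (i).

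By \eqref{eq:slow}, a shortest chain from a cell of $\V_\lambda$ to a goal stays in $\V_\lambda$. Along it, each step increases $r_\lambda$ by an amount between $\tau/((1+7\eta)\kappa)$ and $2\tau$.

Let $Q$, $y$ and $e$ be as in (iii). Choose $\lambda$ such that the \emph{excess} $|y-z_\lambda|-r_\lambda(Q)$ equals $e$. Follow a shortest chain towards a goal, and stop as soon as $y\in F(\cdot)$. Suppose that a goal $P$ is reached with $y\notin F(P)$. Write $\varrho=\rho(P)$ and
\[
 y=z_\lambda+(20b\varrho+e_1)u,\qquad u\in\US,\quad0<e_1\le e.
\]
Choose a label $\mu=(l,z_\mu)$ with $2^{l+1}\le\varrho<2^{l+2}$ and $|z_\mu-g(x_P)-(1-\eta)\varrho u|\le\eta\varrho$. Definition \ref{def:cost} applies to $P$ and $z_\mu$. By \eqref{eq:slow}, the resulting chain is allowed for $\mu$ and ends at a goal. So $P\in\V_\mu$. Since $|z_\mu-z_\lambda-\varrho u|\le5\eta\varrho$,
\[
 |y-z_\mu|\le20b\varrho-(1-5\eta)\varrho+e_1\le r_\mu(P)+e_1 .
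\]
Thus changing from $\lambda$ to $\mu$ does not increase the excess. Follow a shortest chain for $\mu$. By the first inequality above, \eqref{eq:slow} and $e\le\rho(Q)/2$, the excess is negative at its goal. So this second ride stops with $y\in F(\cdot)$.

The excess starts at $e$ and is positive before the last step. The bounds on the increments of the radii now give (iii).
\end{proof}

The main step refines a relay system. It leaves an open set $U$ of gaps, on which the new mapping is too steep for the next scale. In Section \ref{sec:5} the gaps will be left untouched for a fixed number of steps, after which they are no longer too steep. Exact fibres survive this delay, which is the purpose of (d).

\begin{proposition}[Refinement]\label{pro:step}
Let $(g,W)$ be a pair of level $k$ with a relay system of cost $\kappa\le2n$. Then there are an open set $U$ and a locally Lipschitz mapping $g'$ as follows. The complement of $U$ is a union of $\tau'$-cells, $\overline U\subset\inte W$, and $g'=g$ outside $\inte W$. Moreover:
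\begin{itemize}
\item[(a)] on each good cell $Q$, $|g'-g|\le C\rho(Q)$ and $\tau'\Lip(g';Q)\le C\rho(Q)$;
\item[(b)] $\tau'\Lip(g';P)=o$ for each $\tau'$-cell $P\subseteq W\setminus U$;
\item[(c)] if $P$ is such a cell and $e=|y-g'(x_P)|\le2\rho'(P)$, there is a chain of $\tau'$-cells in $W\setminus U$, starting at $P$ and of length at most $\kappa e+o$, on which $|g'-y|\le(b-1)\rho'(P)$, with $|g'-y|=o$ on its last cell;
\item[(d)] each point of $U$ lies in a connected subset of $U$, of diameter at most $C\tau$, on which $g'$ is constant and whose closure meets $W\setminus U$;
\item[(e)] if $Q$ is good and $y\in F(Q)$, there are two disjoint $\tau'$-cells in $Q\setminus U$ on which $|g'-y|=o$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: corridors and rooms.} Let $L$ be the least power of two with $L\ge20k^{2m+1}$. Divide each good cell into $L^n$ equal cubes, called \emph{chambers}, indexed by $\{1,\dots,L\}^n$. If $Q\in\V_\lambda$ and $\lambda$ has colour $i\ge1$, the \emph{hub} of $\lambda$ in $Q$ is the chamber $\mathbf i=(10i,\dots,10i)$.

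The \emph{corridor} of $\lambda$ consists of its hubs, the chambers $\mathbf i+e_2$ and $\mathbf i+2e_2$ next to each hub, and the straight rows of chambers joining the hubs of adjacent cells of $\V_\lambda$. The chamber $\mathbf i+2e_2+e_1$ is the \emph{station} of $\lambda$ in $Q$. All chambers outside the corridors, including the stations, are called \emph{rooms}.

Since $n\ge3$, two rows of different colours differ by at least $10$ in a coordinate that is constant on both. So different corridors, with their stations, are several chambers apart. They are also several chambers away from $\partial W$. The rows do not disconnect a cell, so the rooms of each good cell are connected under adjacency.

Using a cut-off one chamber wide, change $g$ so that it equals $z_\lambda$ on the corridor and the stations of $\lambda$. On each good $Q$, the new values lie in $\ball{g(x_Q)}{2b\rho(Q)}\subset F(Q)$, and the Lipschitz constant is at most $C\rho(Q)L/\tau$.

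Give each room of $Q$ a center $c$. It is $z_\lambda$ for the station of $\lambda$, and $g(x_Q)$ otherwise. By Definition \ref{def:relay}(ii), formula \eqref{eq:gauge} applies with $s=b\rho(Q)$. It gives a homeomorphism $\Psi_c:\UB\to F(Q)$.

\smallskip
\emph{Step 2: walls.} Fix $\zeta>0$ with $(1+\zeta)\gamma_0<\gamma$. Let $\nu$ be the least power of two with $\nu\ge N^{1+\zeta}$. Then $\rho/\nu=o$.

A \emph{wall} is a facet shared by two rooms of the same cell $Q$. We change the data in the middle of each wall so that they nearly cover $\partial F(Q)$. Take $C\nu^{m-n}$ evenly spaced $(n-1)$-dimensional coordinate slices of the faces of $[-1,1]^m$, and project them radially to $\US$. Each projected slice is a $C$-Lipschitz image of $[0,1]^{n-1}$. For suitable $C$, their union is $1/(C_0^2\nu)$-dense in $\US$.

Inside the concentric cube of half the side of the wall, choose one small cube for each slice, so that the doubles of these cubes are disjoint and also lie there. Since $(m-n)/(n-1)=\gamma_0-1$, their side can be taken to be $\nu^{1-\gamma_0}\tau/(CL)$. Identify $F(Q)$ with $\UB$ through $\Psi_{g(x_Q)}$. Map each small cube onto its slice, and interpolate linearly with the old data on its double. The new data take values in $F(Q)$, and their Lipschitz constant is at most $C\nu^{\gamma_0-1}\rho(Q)L/\tau$.

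Let $M$ be the least power of two exceeding a large constant times $\nu^{\gamma_0}$. Identify each chamber with $[0,M]^n$ by scaling and translation. Every room has a wall. So its boundary data, composed with $\Psi_c^{-1}$, satisfy (i) and (ii) of Proposition \ref{pro:room}. For a station they vanish where $x_1\le M/4$. In the original units, a $\theta$-cell has side
\begin{equation}\label{eq:size}
 \frac{\tau}{4qLM}\ge\frac{\tau}{k^CN^{(1+\zeta)\gamma_0}}\ge\tau'.
\end{equation}
Both ends of \eqref{eq:size} are powers of two, so each $\theta$-cell is a union of $\tau'$-cells.

\smallskip
\emph{Step 3: wires.} Call $a\in\{1,\dots,M\}^n$ a \emph{track} if $\sum a_i\equiv0\pmod M$. There are $M^{n-1}$ tracks, and any $n-1$ coordinates determine a track. In each corridor chamber, let $\ell_i(a)$ be the line parallel to $e_i$ through the center of the block $a$ shifted by $(i-1)q^{-1}(1,\dots,1)$.

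These lines are pairwise disjoint. For equal $i$, this holds because $n-1$ coordinates determine the track. For different $i$, compare a third coordinate. The lines continue from one chamber to the next. Only the lines of the track $a$ meet the block $a$, and they can be connected inside it by a fine-grid path of at most $n^2$ edges.

Put $\delta=1/(100bN)$, and fix a $\delta$-net of $\US$ with at most $CN^{m-1}$ points. Let $Y_\lambda$ consist of the points $z_\lambda+(1+\delta)^iu$, with $i\in\Z$ and $u$ in the net. Say that $v\in Y_\lambda$ is \emph{present} at $Q\in\V_\lambda$ if
\[
 0\le r_\lambda(Q)-|v-z_\lambda|\le7\rho'(Q).
\]
In that case $v\in F(Q)$. The exponents $i$ present at one cell lie among $100$ consecutive integers. Since $CN^{m-1}\le M^{n-1}$, different pairs $(u,\,i\bmod100)$ can be given different tracks. Then values present at the same cell have different tracks.

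The \emph{wire} of $(\lambda,v)$ is a subgraph of the fine grid, built from the lines and connecting paths of its track $a$. It joins the hubs of any two adjacent cells at which $v$ is present. In each cell at which $v$ is present, it also has a spur from the hub along $\ell_2(a)$ and then along $\ell_1(a)$. The spur ends at the center of a tile in the face $\{x_1=0\}$ of the station. Declare that tile a terminal, with value $\Psi_{z_\lambda}^{-1}(v)$. Different wires are disjoint and end at different terminals.

\smallskip
\emph{Step 4: the new mapping.} Apply Proposition \ref{pro:room} in every room, using the second case of (iii) for the stations. Define $h=\Psi_c\circ H$ on the resulting set $X$ of each room. Put $h=v$ on the part of the tube of the wire $(\lambda,v)$ that lies in the corridor. Put $h=g$ outside $\inte W$. These definitions agree where they overlap.

Let $U$ be the set where $h$ is still undefined. It consists of the interiors of the corridors and the cavities enclosed by the shells, with the tubes removed. The cavity of a station opens into its corridor. By \eqref{eq:size}, $U$ is at maximum-norm distance at least $\tau'$ from the complement of $\inte W$. Let $c=z_\lambda$ in the corridor of $\lambda$, and let $c$ be the center of the room in each cavity. Then $c$ is locally constant on $\overline U$.

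We check the hypotheses of Lemma \ref{lem:gap}, with cell size $\tau'$ and $\Delta=C\tau$. Near a point of $\partial U$, the set $U$ looks like the inside of a box or of a cross of rows, the mouth of a station, or the outside of a tube. In each case (i) holds. Hypothesis (ii) is clear.

For (iii), note first that $h=c$ on the boundary of a corridor, including the rim of each mouth. Inside a room, use Proposition \ref{pro:room}(ttt) and the fact that $\Psi_c$ preserves rays. From the surface of a wire's tube, move along that surface to the terminal in the same cell, and continue in the station.

Let $g'=\hat h$. In each good $Q$, the values of $h$ and $c$ lie in $F(Q)$. By Proposition \ref{pro:room}(t) and \eqref{eq:size}, $\tau'\Lip(h;P)\le C\rho/\nu=o$ for each $\tau'$-cell $P\subseteq W\setminus U$. So Lemma \ref{lem:gap} gives (a), (b) and (d), and also $|g'-h|=o$ on $W\setminus U$. For (e), apply the density statement of Proposition \ref{pro:room}(tt) in two disjoint rooms.

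\smallskip
\emph{Step 5: proof of} (c). Write $\rho'$ for $\rho'(P)$. Everything below takes place within distance $C\rho'$ of $P$. There the function $\rho_{k+1}$ equals $\rho'+o$, by \eqref{eq:slow}.

Suppose that two points of the set $X$ of one room have values within $6\rho'$ of $y$. By Proposition \ref{pro:room}(tt), transported by $\Psi_c$, they are joined by a chain of $\tau'$-cells of $X$ on which
\begin{equation}\label{eq:pass}
 |g'-y|\le6\rho'+12C_0^2\rho'+o\le(b-1)\rho'.
\end{equation}
Call such a chain a \emph{passage}. It may be taken without repetitions, so its length is at most $N^C\tau$.

Let $Q$ be the good cell containing $P$. If $P$ lies in the tube of a wire, first follow that tube to its station in $Q$. Thus one may start in a room of $Q$, at a value in $F(Q)$ within $e+o$ of $y$. If $y\in F(Q)$, one passage leads to a cell on which $|g'-y|=o$.

Otherwise $0<\dist(y,F(Q))\le e+o$, and Definition \ref{def:relay}(iii) provides at most two rides. Consider a ride with label $\lambda$ and first cell $Q_0$. Choose $v\in Y_\lambda$ with
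\[
 |v-y|\le5\rho',\qquad3\rho'\le|y-z_\lambda|-|v-z_\lambda|\le4\rho'.
\]
This is possible because $\delta|y-z_\lambda|\le\rho'/4$. Along the ride, $r_\lambda$ differs from $|y-z_\lambda|$ by at most $2\rho'+o$. So $v$ is present at all its cells.

Since $y\notin F(Q_0)$, some point of $\partial F(Q_0)$ lies within $2\rho'+o$ of $y$. By Step 2, every wall of $Q_0$ therefore has a point, in its middle part, with value within $3\rho'$ of $y$. Through these points, at most $L^n$ passages lead from the current room to the terminal of $(\lambda,v)$ in $Q_0$. Now follow the tube of that wire along the ride, and leave it at the station of the last cell.

Repeat this for the second ride, if there is one. We arrive in a room of $Q^*$. Since $y\in F(Q^*)$, a last passage leads to a cell on which $|g'-y|=o$.

The bound \eqref{eq:pass} holds on the whole chain. By \eqref{eq:neg}, the passages and the spurs have negligible total length. Each step of a ride contributes length at most $(1+C/M)\tau$. The total length is therefore at most
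\[
 (1+C/M)\big(\kappa(e+o)+\tau\big)+o=\kappa e+o.\qedhere
\]
\end{proof}

\section{Covering mappings without injectivity}\label{sec:5}

\begin{proposition}[Passing to the limit]\label{pro:limit}
Let $1\le\kappa_0<\kappa\le2n$ and $0<\beta<1/\gamma$, and let $k_0$ be large. Suppose that $(g_{k_0},\R^n)$ is a pair of level $k_0$ with a relay system of cost $\kappa_0$. Then there is $f:\R^n\to\R^m$ such that:
\begin{itemize}
\item[(t)] $|f-g_{k_0}|\le C\rho_{k_0}$, and $f$ is locally $\beta$-H\"older, uniformly so if $w\equiv1$;
\item[(tt)] $f$ is $\kappa^{-1}$-covering;
\item[(ttt)] $f$ is injective on no nonempty open set, and $f^{-1}(y)$ is uncountable whenever $y\in F(Q)$ for a cell $Q$ of level $k_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix an integer $J>1/(\gamma-1)$, and put $U_j=\varnothing$ for $j<k_0$. We construct pairs $(g_k,W_k)$ with relay systems of cost $\kappa^{(k)}\le\kappa$, where $\kappa^{(k_0)}=\kappa_0$ and
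\[
 W_k=\R^n\setminus(U_{k-J}\cup\dots\cup U_{k-1}).
\]
Given level $k$, let $g_{k+1}$ and $U_k$ be supplied by Proposition \ref{pro:step}. Since $\overline{U_j}\subset\inte W_j$ for all $j$, the sets $\overline{U_{k-J}},\dots,\overline{U_k}$ are pairwise disjoint. So
\[
 W_{k+1}=(W_k\setminus U_k)\cup\overline{U_{k-J}}
\]
is a union of $\tau_{k+1}$-cells, and it contains every such cell meeting $\overline{U_{k-J}}$.

On $\overline{U_{k-J}}$ one has $g_{k+1}=g_{k-J+1}$. By Proposition \ref{pro:step}(a), each $\tau_{k+1}$-cell $P$ of this set satisfies
\[
 \tau_{k+1}\Lip(g_{k+1};P)\le C\rho_{k-J}(P)\frac{\tau_{k+1}}{\tau_{k-J+1}}
 \le C\,2^{2k(J+1-\gamma J)}\rho_{k+1}(P)=o.
\]
Together with Proposition \ref{pro:step}(b), this shows that $(g_{k+1},W_{k+1})$ is a pair, and that $g_{k+1}$ has negligible oscillation on each good cell.

Let $P\subseteq\overline{U_{k-J}}$ be such a cell. Apply Proposition \ref{pro:step}(d), at level $k-J$, to $x_P$. The $\tau_{k+1}$-cells meeting the closure of the resulting connected set are good and connected under adjacency, and there are at most $N^C$ of them. One of them lies in $W_k\setminus U_k$. So $P$ is joined to $W_k\setminus U_k$ by a chain of negligible length, on which $|g_{k+1}-g_{k+1}(x_P)|=o$.

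Combining this with Proposition \ref{pro:step}(c), we see that $(g_{k+1},W_{k+1})$ covers at cost $(1+\eta_{k+1})\kappa^{(k)}$. Lemma \ref{lem:relay} then gives a relay system of cost $\kappa^{(k+1)}=(1+9\eta_{k+1})\kappa^{(k)}$. As $\sum\eta_k<\infty$, all costs stay below $\kappa$ if $k_0$ is large. This completes the induction.

\smallskip
(t) By Proposition \ref{pro:step}(a), $g_k$ converges locally uniformly to a continuous $f$, with $|f-g_k|\le C\rho_k$. The ratio $\rho_{k-1}/\tau_k$ increases with $k$, so $\Lip(g_k;P)\le C\rho_{k-1}(P)/\tau_k$ on every $\tau_k$-cell when $k>k_0$. If $\tau_{k+1}<|x-x'|\le\tau_k$ and $k$ is large, then
\[
 |f(x)-f(x')|\le C\varepsilon_{k-1}w(x)\le w(x)\tau_{k+1}^\beta\le w(x)|x-x'|^\beta,
\]
because $\beta\gamma<1$.

\smallskip
(tt) Fix $x\in\R^n$ and $y\in\R^m$. Since $U_j\subset W_{j+J+1}$, the point $x$ lies in $W_k$ for infinitely many $k$. For such a $k>k_0$, start at a good cell $Q_0$ containing $x$.

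As long as the current cell $Q$ satisfies $|y-g_k(x_Q)|>\rho_k(Q)$, apply Definition \ref{def:cost} to the point at distance $\rho_k(Q)$ from $g_k(x_Q)$ in the direction of $y$. This moves the cell by at most $\kappa\rho_k(Q)$. It reduces $|y-g_k(x_Q)|$ by at least $(1-\eta_k)\rho_k(Q)$. Since $\rho_k\ge\varepsilon_k$, the process stops. The center $x_k$ of the last cell satisfies
\[
 |x_k-x_{Q_0}|\le\frac{\kappa}{1-\eta_k}|y-g_k(x_{Q_0})|,\qquad|g_k(x_k)-y|\le\rho_k(x_k).
\]
Any cluster point $x'$ of $(x_k)$ has $f(x')=y$ and $|x'-x|\le\kappa|y-f(x)|$.

\smallskip
(ttt) Let $Q$ be good at level $k$, and let $y\in F(Q)$. Proposition \ref{pro:step}(e) gives two disjoint good cells $P\subset Q$ of level $k+1$ on which $|g_{k+1}-y|=o$. By Definition \ref{def:relay}(ii), $y\in F(P)$ for both. Repeating this gives a Cantor set in $Q$ on which $f=y$. Every nonempty open set contains a good cell of some level, so (ttt) follows.
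\end{proof}

\begin{theorem}[Dimension raising at a linear rate]\label{thm:main}
Let $m>n\ge1$.
\begin{itemize}
\item[(t)] If $n\ge3$ and $0<\beta<\frac{n-1}{m-1}$, there is a locally $\beta$-H\"older mapping $f:\R^n\to\R^m$ with
\[
 \ball{f(x)}{r}\subseteq f(\ball{x}{r}),\qquad\forall x\in\R^n,\ \forall r\ge0.
\]
\item[(tt)] If $\beta>\frac{n-1}{m-1}$, no locally $\beta$-H\"older mapping from a nonempty open subset of $\R^n$ to $\R^m$ is open. In particular, none is metrically regular around a point.
\item[(ttt)] If $n\le2$, no continuous mapping $\R^n\to\R^m$ is metrically regular around a point.
\end{itemize}
\end{theorem}

\begin{proof}
Assertions (tt) and (ttt) are Propositions \ref{pro:upper} and \ref{pro:low}.

For (t), choose $\gamma\in(\gamma_0,1/\beta)$, the unbounded weight $w$, and $g_{k_0}=0$. Use a single label, with center $0$, containing all cells, and with radii
\[
 r(Q)=20b\rho_{k_0}(Q)=20b\Big(\varepsilon_{k_0}+\sum_i|(x_Q)_i|\Big).
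\]
Each step away from the hyperplane $\{x_1=0\}$ increases $r$ by $20b\tau_{k_0}$. So this is a relay system of cost $1$. Proposition \ref{pro:limit} with $\kappa=2$ gives a $\frac12$-covering, locally $\beta$-H\"older mapping. Multiply it by $2$.
\end{proof}

\begin{remark}
(i) The word ``locally'' cannot be dropped in (t). If $f$ were uniformly continuous, then for $r\ge1$ the set $f(\ball{0}{r})$ would be covered by $O(r^n)$ unit balls. It could not then contain an $m$-dimensional ball of radius $r$ for large $r$.

(ii) By the coderivative criterion for linear openness (see \cite{Mord06}), the mapping in (t) satisfies $|u|\ge|v|$ whenever $u\in\widehat{\rm D}^*f(x)(v)$. So for continuous mappings, uniform injectivity of the regular coderivative $\R^m\rightrightarrows\R^n$ does not imply $m\le n$.
\end{remark}

In the square case, the same scheme shows how far the conclusion of Theorem \ref{thm:AZ} can fail without local injectivity.

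\begin{theorem}[Nowhere invertible covering mappings near the identity]\label{thm:square}
Let $n\ge3$, $0<\beta<1$, $0<\alpha<n^{-1/2}$ and $\epsilon>0$. There is an $\alpha$-covering mapping $f:\R^n\to\R^n$ such that:
\begin{itemize}
\item[(t)] $f-{\rm id}$ is $\beta$-H\"older on $\R^n$, and $|f(x)-x|\le\epsilon$ for all $x$;
\item[(tt)] every fibre of $f$ is uncountable, and $f$ is injective on no nonempty open set.
\end{itemize}
\end{theorem}

\begin{proof}
Here $\gamma_0=1$. Choose $\gamma\in(1,1/\beta)$, $w\equiv1$ and $g_{k_0}={\rm id}$. Then $(g_{k_0},\R^n)$ is a pair. A segment of length at most $\varepsilon_{k_0}$ starting at $x_Q$ can be followed by a chain of length at most $\sqrt n\,\varepsilon_{k_0}+n\tau_{k_0}$. So the pair covers at cost $(1+\eta_{k_0})\sqrt n$.

Fix $\sqrt n<\kappa_0<\kappa\le\min\{1/\alpha,2n\}$. For large $k_0$, Lemma \ref{lem:relay} gives a relay system of cost $\kappa_0$. Each $y$ lies in $F(Q)$ for a cell $Q$ containing it. Proposition \ref{pro:limit} now yields all the assertions, once $C\varepsilon_{k_0}\le\epsilon$.
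\end{proof}

At the price of a smaller exponent, the fibres can be made to contain curves.

\begin{corollary}
Let $n\ge3$ and $0<\beta<(n-1)/n$. There is a locally $\beta$-H\"older, $1$-covering mapping $\R^n\to\R^n$ such that every point lies on an unbounded Lipschitz curve contained in its fibre. For $\beta>(n-1)/n$ there is no such mapping.
\end{corollary}

\begin{proof}
Take $f$ from Theorem \ref{thm:main} with $m=n+1$, and drop its last coordinate. The result is $1$-covering. Since $f$ is globally covering, \eqref{eq:lift} can be solved for all $t\ge0$ with $v=e_{n+1}$ and a $1$-Lipschitz $\xi$. This curve lies in one fibre. It is unbounded because $f$ is continuous and $f\circ\xi$ is unbounded.

Conversely, every fibre of such a mapping meets a hyperplane $\{x_i=t\}$ with $t$ rational. So a set of Hausdorff dimension $n-1$ is mapped onto $\R^n$, which forces $\beta\le(n-1)/n$.
\end{proof}

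\section{Conclusions}\label{sec:6}

For continuous mappings on $\R^n$ with $n\ge3$, covering at a linear rate implies neither a bound on the dimension of the range nor injectivity on any open set. The injectivity hypotheses in Hadamard-type theorems such as those of \cite{AruZhu19,Uder23} therefore exclude much more than branching. The H\"older exponent $(n-1)/(m-1)$ is the threshold for raising dimension, both for linearly open mappings and for open ones.

Two points are not settled here. One is whether the critical exponent itself is attained. The other is whether the bound $n^{-1/2}$ in Theorem \ref{thm:square}, which comes from the use of cubical chains, can be replaced by $1$.

\end{document}
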